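# The Mean-Field Gap of the Truncated Inverse-Lévy Measure Representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variational inference for the $K$ largest atom weights of the beta process treats the ratios of consecutive weights as independent. We determine how close any such approximation can be to the posterior, when the $N\times K$ feature matrix is generated by the model and its columns follow the order of the weights. For the beta process with concentration $\alpha$ and mass $\gamma$, the smallest Kullback–Leibler divergence is asymptotic to $\frac12\mathbb E\log(1+D)\cdot\min(K,\gamma\alpha\log N)$ whenever this minimum diverges, where $D$ is a Dickman variable. For the stable-beta process with discount $\sigma\in(0,1)$, as $N\to\infty$ with $K\gg N^{\sigma/(1+\sigma)}$, it has order $N^{\sigma/(1+\sigma)}+\sqrt K$. We find the leading constant when also $K\le N^{2\sigma-\epsilon}$. In the same regimes, these orders remain lower bounds when the feature matrix is latent, for every well-specified likelihood.

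## 1 INTRODUCTION

The beta process of Hjort (1990) is a standard prior for latent feature models, owing to its connection with the Indian buffet process (Thibaux and Jordan, 2007). Its atom weights can be generated in decreasing order by the method of Ferguson and Klass (1972). Teh et al. (2007) observed that the ratios of consecutive weights are independent when the concentration equals one. Teh and Görür (2009) and Broderick et al. (2012) studied the stable-beta process, whose weights follow a power law.

Doshi-Velez et al. (2009) built a mean-field variational inference (VI) scheme on these ratios. Zhang et al. (2025) extended it to larger concentrations through the truncated inverse-Lévy measure representation (TILe-Rep), and gave the same parametrisation for the stable-beta process. Their scheme relaxes the evidence lower bound (ELBO), and they suggested sharpening the relaxation. No sharpening can beat the best product law, so we ask how good that law is.

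General results on the mean-field gap do not answer this question. For Gaussian targets the gap is an explicit log-determinant (see Margossian and Saul, 2023), and regular models of fixed dimension reduce to that case (Wang and Blei, 2019; Han and Yang, 2019). Bhattacharya et al. (2020) treated singular models in normal form. Lacker et al. (2022) proved upper bounds for strongly log-concave targets, and Qiu (2023) studied high-dimensional linear regression. In our problem the dimension grows, the weights are ordered, and the data resolve only some of them. To our knowledge, the gap had not been determined for either process.

In this paper, we prove matching upper and lower bounds for data generated by the model. For the beta process, each atom that the data resolve costs a constant amount on average, and the Dickman distribution gives the constant. For the stable-beta process with a sufficiently large truncation level, the gap is polynomial in both the sample size and the truncation level.

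Section 2 defines the gap, and Section 3 states its asymptotics. Section 4 transfers the lower bounds to latent feature models. Section 5 discusses what remains open. All proofs are in Appendix A.

## 2 BETA PROCESS AND MEAN-FIELD APPROXIMATION

Fix $\theta,b>0$ and $\sigma\in[0,1)$. Let $J_1>J_2>\cdots$ be the points of a Poisson process with mean measure
$$\nu(dw)=\theta w^{-1-\sigma}(1-w)^{b-1}\mathbb 1_{\{0<w<1\}}dw .$$
The beta process has $\sigma=0$, $b=\alpha$ and $\theta=\gamma\alpha$. The case $\sigma>0$ is the stable-beta process. The variables $\Gamma_k=\nu(J_k,1)$ are the arrival times of a unit-rate Poisson process.

The TILe-Rep keeps $J_1,\dots,J_K$ and uses the coordinates
$$v_1=J_1,\qquad v_k=J_k/J_{k-1}\quad(2\le k\le K).$$
Given the weights, the $N\times K$ matrix $\mathbf Z$ has independent entries, which are $\mathrm{Ber}(J_k)$ in column $k$. Write $p(\mathbf Z)$ for its marginal probability, and $\Pi$ and $\Pi_{\mathbf Z}$ for the prior and posterior of $\boldsymbol v$. The *mean-field gap* is
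$$G(\mathbf Z)=\inf_{q=q_1\otimes\cdots\otimes q_K}\mathrm{KL}(q\,\|\,\Pi_{\mathbf Z})=\log p(\mathbf Z)-\sup_{q=q_1\otimes\cdots\otimes q_K}\mathrm{ELBO}(q).$$
The factors are arbitrary and the ELBO is exact. A lower bound on $G$ therefore also applies to beta factors and to every relaxation of the ELBO.

Throughout, $\mathbf Z$ is generated by this model, the hyperparameters are fixed, and $K=K(N)$. The positive constants $c,C$ may change between occurrences. In the theorems they depend only on the hyperparameters.

## 3 MEAN-FIELD GAP OF THE TILe-Rep

### 3.1 Beta Process

Let $D=\sum_{k\ge1}e^{-\Gamma_k/\theta}$ be the Dickman variable with Lévy measure $\theta w^{-1}dw$ on $(0,1)$, and put
$$\kappa(\theta)=\tfrac12\,\mathbb E\log(1+D).$$

**Theorem 1.** *Let $\sigma=0$ and suppose $L_0:=\min(K,\theta\log N)\to\infty$.*

1. *$G/L_0\to\kappa(\theta)$ in probability.*
2. *$\mathbb P(G\le cL_0)\le e^{-cL_0}$ for all large $N$.*
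3. *If the infimum is instead taken over all $L\le K$ and all laws under which $J_1,\dots,J_L,v_{L+1},\dots,v_K$ are independent, the gap is $o_P(L_0)$.*

The constant has a simple origin. Perturbing $v_k$ rescales every weight from $J_k$ onwards. Hence the conditional precision of $\log v_k$ exceeds that of $\log J_k$ by a factor of about $1+\tau_k/J_k$, where $\tau_k=\sum_{i>k}J_i$. The ratio $\tau_k/J_k$ is the trimmed mass that Zhang et al. (2025) decompose in their truncation analysis, and its limit law is that of $D$.

Their inequality (18) replaces $\nu(J_K,1)$ by $-\gamma\alpha\log J_K$. These differ by at most $\gamma\alpha\int_0^1|1-(1-w)^{\alpha-1}|w^{-1}dw$. Sharpening that step thus recovers a bounded amount, while the loss from independence diverges. By part 3, changing the coordinates of the large atoms removes the leading term.

### 3.2 Stable-Beta Process

For a nonnegative random variable $\xi$, let $I(\xi)$ be the Kullback–Leibler divergence of its law from $\mathrm{Exp}(1)$. Define
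$$\varphi(t)=\inf\Big\{I(\xi)+\tfrac t2\operatorname{Var}\xi:\ \xi\ge0,\ \mathbb E\xi=1\Big\},\qquad r_N=\left(\frac{N(\theta/\sigma)^{1/\sigma}}{\sigma(1-\sigma)}\right)^{\sigma/(1+\sigma)},$$
and
$$\Psi=\int_0^\infty\varphi\Big((r_N/s)^{1+1/\sigma}+K/s^2\Big)\,ds .$$

**Theorem 2.** *Let $\sigma\in(0,1)$, $N\to\infty$ and $K/r_N\to\infty$. Put $n=r_N+\sqrt K$. Then $cn\le\Psi\le Cn$, and the following hold.*

1. *$G=O_P(n)$, and $\mathbb P(G\le cn)\le e^{-cn}$ for all large $N$.*
2. *If also $K\le N^{2\sigma-\epsilon}$ for some $\epsilon>0$, then $G/\Psi\to1$ in probability.*

Part 2 contains a transition at $K\asymp r_N^2$:
$$G\sim\begin{cases}r_N\displaystyle\int_0^\infty\varphi(s^{-1-1/\sigma})\,ds,& r_N\ll K\ll r_N^2,\\[2mm] \sqrt K\displaystyle\int_0^\infty\varphi(s^{-2})\,ds,& r_N^2\ll K\le N^{2\sigma-\epsilon}.\end{cases}$$
The first range includes $K\asymp N^\sigma$, the order of the number of observed features. In the second range the constant is free of all hyperparameters. The term $\sqrt K$ comes from the prior: Appendix A.5 shows that the gap is at least $c\sqrt K-C$ even without data.

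Truncation accuracy and variational accuracy are therefore in conflict. The truncation bound $N\,\mathbb E\tau_K$ of Campbell et al. (2019) has order $NK^{1-1/\sigma}$, so keeping it bounded requires $K\gtrsim N^{\sigma/(1-\sigma)}$. At any such level, $G\gtrsim N^{\sigma/(2-2\sigma)}$ with probability tending to one. However, $-\log p(\mathbf Z)=O_P(N)$ uniformly in $K$ (Appendix A.6). For $\sigma>2/3$, the error of the best ELBO is then of larger order than the log evidence itself.

## 4 LATENT FEATURE MODELS

In applications $\mathbf Z$ is hidden. Let $\mathbf O$ be the observations and let $\boldsymbol\Phi$ collect any other latent variables. Assume that $(\boldsymbol\Phi,\mathbf O)$ is independent of $\boldsymbol v$ given $\mathbf Z$. Let $G_{\mathbf O}$ be the infimum of
$$\mathrm{KL}\big(q\,\|\,\mathbb P(\boldsymbol v,\mathbf Z,\boldsymbol\Phi\mid\mathbf O)\big)$$
over all $q$ under which $v_1,\dots,v_K$ are independent given $\mathbf Z$. This family contains the fully factorised one.

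**Theorem 3.** *Let $\mathbf O$ be generated by the truncated model. Put $n=L_0$ under the assumptions of Theorem 1, and $n=r_N+\sqrt K$ under those of Theorem 2. For all large $N$ and every likelihood,*
$$\mathbb P(G_{\mathbf O}\le cn)\le e^{-cn}.$$

The theorem covers the binary latent feature model and the beta process factor analysis model considered by Zhang et al. (2025). It also covers the sparse factor model, where the number of observed variables plays the role of $N$. Taking $\mathbf O=\mathbf Z$ shows that no larger order holds for all likelihoods.

## 5 DISCUSSION

Non-centred parametrisations are known to suffer when the data are informative (Papaspiliopoulos et al., 2007). Our results quantify this effect for ranked atom weights. They concern the joint posterior and the evidence, and do not rule out accurate point estimates.

Several questions remain. We have not determined the stable-beta constant when $K\ge N^{2\sigma-o(1)}$. Our upper bounds use general factors, so beta factors may have a larger gap. We also have no analogue of Theorem 1(3) for $\sigma>0$.

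## References

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054.

Bhattacharya, A., Pati, D., and Plummer, S. (2020). Evidence bounds in singular models: probabilistic and variational perspectives. arXiv:2008.04537.

Broderick, T., Jordan, M. I., and Pitman, J. (2012). Beta processes, stick-breaking and power laws. *Bayesian Analysis*, 7(2):439–475.

Campbell, T., Huggins, J. H., How, J. P., and Broderick, T. (2019). Truncated random measures. *Bernoulli*, 25(2):1256–1288.

Doshi-Velez, F., Miller, K., Van Gael, J., and Teh, Y. W. (2009). Variational inference for the Indian buffet process. In *AISTATS*, pages 137–144.

Ferguson, T. S. and Klass, M. J. (1972). A representation of independent increment processes without Gaussian components. *Annals of Mathematical Statistics*, 43(5):1634–1643.

Han, W. and Yang, Y. (2019). Statistical inference in mean-field variational Bayes. arXiv:1911.01525.

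Hjort, N. L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. *Annals of Statistics*, 18(3):1259–1294.

Lacker, D., Mukherjee, S., and Yeung, L. C. (2022). Mean field approximations via log-concavity. arXiv:2206.01260.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358.

Margossian, C. C. and Saul, L. K. (2023). The shrinkage-delinkage trade-off: an analysis of factorized Gaussian approximations for variational inference. In *UAI*.

McCann, R. J. (1997). A convexity principle for interacting gases. *Advances in Mathematics*, 128(1):153–179.

Papaspiliopoulos, O., Roberts, G. O., and Sköld, M. (2007). A general framework for the parametrization of hierarchical models. *Statistical Science*, 22(1):59–73.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Annals of Probability*, 25(2):855–900.

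Qiu, J. (2023). Sub-optimality of the naive mean field approximation for proportional high-dimensional linear regression. arXiv:2310.09931.

Teh, Y. W. and Görür, D. (2009). Indian buffet processes with power-law behavior. In *NIPS*, 22.

Teh, Y. W., Görür, D., and Ghahramani, Z. (2007). Stick-breaking construction for the Indian buffet process. In *AISTATS*, pages 556–563.

Thibaux, R. and Jordan, M. I. (2007). Hierarchical beta processes and the Indian buffet process. In *AISTATS*, pages 564–571.

Wang, Y. and Blei, D. M. (2019). Frequentist consistency of variational Bayes. *Journal of the American Statistical Association*, 114(527):1147–1161.

Zhang, F. and Gao, C. (2020). Convergence rates of variational posterior distributions. *Annals of Statistics*, 48(4):2180–2207.

Zhang, J., Dassios, A., Zhong, C., and Yao, Q. (2025). Truncated inverse-Lévy measure representation of the beta process. In *AISTATS*, PMLR 258.

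## A PROOFS

### A.1 Notation and Basic Inequalities

We work with $X_k=-\log v_k$ and $Y_k=X_1+\dots+X_k$. From now on, $J_k$ denotes the weight that generated the data, with coordinates $y_k^*=-\log J_k$ and $x_k^*=y_k^*-y_{k-1}^*$, where $y_0^*=0$. Let $m_k$ be the $k$-th column sum of $\mathbf Z$. Write $h$ for differential entropy and $\mathrm{kl}$ for the divergence between Bernoulli laws.

Put $f(y)=-\log(1-e^{-y})$ and $T(y)=\nu(e^{-y},1)$, so that $T'(y)=\theta e^{\sigma y-(b-1)f(y)}$. Let $T_0(y)=\theta y$ if $\sigma=0$, and $T_0(y)=\theta e^{\sigma y}/\sigma$ otherwise. Since $T'-T_0'$ is integrable, $T-T_0$ is bounded and converges at infinity.

The prior density on $(0,\infty)^K$ is $e^{-T(y_K)}\prod_kT'(y_k)$. The negative log-likelihood is
$$\ell(y)=\sum_k\{m_ky_k+(N-m_k)f(y_k)\}.$$
We use the identity and the entropy inequality
$$\mathrm{KL}(q\|\Pi_{\mathbf Z})=\mathrm{KL}(q\|\Pi)+\mathbb E_q\ell(Y)+\log p(\mathbf Z),\tag{S.1}$$
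$$\mathbb E_qV\le\mathrm{KL}(q\|P)+\log\mathbb E_Pe^{V}.\tag{S.2}$$

### A.2 Local Expansion for the Beta Process

In A.2–A.4, $\sigma=0$. The joint density of the coordinates and $\mathbf Z$ is
$$\theta^K\exp\Big\{-\sum_kU_k(y_k)-T(y_K)\Big\},\qquad U_k(y)=m_ky+(N-m_k+b-1)f(y).$$
Set $a_k=NJ_k/(1-J_k)$ and, for $L\le M\le\infty$,
$$S(L,M)=\frac12\sum_{i\le L}\log\sum_{k=i}^M\frac{a_k}{a_i}.$$
This quantity does not depend on $N$. Almost surely,
$$S(L,L)/L\to\kappa(\theta),\qquad S(L,\infty)/L\to\kappa(\theta).\tag{S.3}$$
Indeed, $y_k^*-\Gamma_k/\theta$ converges, so $a_k/a_i=(1+o(1))e^{-(\Gamma_k-\Gamma_i)/\theta}$ as $i\to\infty$, uniformly in $k\ge i$. The ergodic theorem gives the second limit. For the first, retain only $i\le k\le i+r$, apply the ergodic theorem, and let $r\to\infty$.

For large $\Lambda$, call an index $k$ *regular* if
$$NJ_k\ge\Lambda^{20},\qquad x_k^*\ge\Lambda^{-2},\qquad |m_k-NJ_k|\le\Lambda\sqrt{NJ_k}.$$
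Let $\mathcal I_k=[y_k^*-\Lambda^{-4},y_k^*+\Lambda^{-4}]$. For a regular index, $1-J_k\ge\Lambda^{-2}/2$, and hence $N-m_k+b-1=N(1-J_k)(1+O(\Lambda^{-7}))$. Also $f''(y)=e^{-y}/(1-e^{-y})^2$ and $|(\log f'')'(y)|\le1+2/y$. Thus $U_k$ is convex, its minimiser is $\hat y_k=\log\{(N+b-1)/m_k\}$, and
$$\hat y_k-y_k^*=O(\Lambda^{-9}),\qquad U_k''=a_k(1+O(\Lambda^{-2}))\ \text{ on }\mathcal I_k.\tag{S.4}$$
Since $\sqrt{a_k}\Lambda^{-4}\ge\Lambda^6$, Gaussian integration gives, uniformly as $\Lambda\to\infty$,
$$\int e^{-U_k(y)-s(y-\hat y_k)}dy=(1+o(1))\,e^{-U_k(\hat y_k)}\sqrt{2\pi/a_k},\qquad s\in\{0,\theta\}.\tag{S.5}$$
The integral may be over $\mathcal I_k$ or over $(0,\infty)$. For the latter, bound $U_k$ outside $\mathcal I_k$ by its tangents at the endpoints.

### A.3 Lower Bound for the Beta Process

Fix $\epsilon\in(0,1/2)$, and put $L=\lfloor(1-\epsilon)L_0\rfloor-1$ and $\Lambda=N^{\epsilon/40}$. With probability at least $1-CN^{-c}$, where the constants depend on $\epsilon$, two statements hold.

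First, the indices $1,\dots,L+1$ are regular. The condition on $J_k$ follows from a Poisson Chernoff bound, and the condition on $m_k$ from Chebyshev's inequality. A spacing $x_k^*<\Lambda^{-2}$ forces $\Gamma_k-\Gamma_{k-1}\le C\Lambda^{-2\min(b,1)}$, so a union bound handles the spacings.

Second, the observed vector $(m_k)$ has marginal probability at least $e^{-\log^3N}$. Indeed, $\mathbb EJ_k\le C(\theta/(1+\theta))^k$, so all columns beyond $C\log N$ are empty with probability at least $1-1/N$. There are at most $(N+1)^{C\log N}$ count vectors of this kind.

Work on this event, and define
$$\mathcal B=\{|x_k-x_k^*|\le\Lambda^{-5},\ k\le L+1\}\ \subset\ \mathcal F=\{y_k\in\mathcal I_k,\ k\le L+1\}.$$
Outside $\mathcal B$, some $k\le L+1$ has $|y_k-y_k^*|>\Lambda^{-5}/2$. The probability of the count $m_k$ is then at most
$$\exp\{-N\,\mathrm{kl}(m_k/N,e^{-y_k})\}\le\exp\big\{-(\sqrt{m_k}-\sqrt{Ne^{-y_k}})^2\big\}\le e^{-c\Lambda^{10}}.$$
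Bayes' formula gives $\Pi_{\mathbf Z}(\mathcal B^c)\le e^{-\Lambda^9}$.

Let $q$ be a product law with $\mathrm{KL}(q\|\Pi_{\mathbf Z})\le\Lambda$. Data processing gives $q(\mathcal B^c)\le(\Lambda+\log2)/\Lambda^9$. The conditional law $q_{\mathcal B}$ is still a product, and
$$\mathrm{KL}(q\|\Pi_{\mathbf Z})\ge q(\mathcal B)\,\mathrm{KL}\big(q_{\mathcal B}\|\Pi_{\mathbf Z}(\cdot\mid\mathcal F)\big)-\log2.$$
The intervals $\mathcal I_1,\dots,\mathcal I_{L+1}$ are disjoint and ordered. Under $\Pi_{\mathbf Z}(\cdot\mid\mathcal F)$, the variables $Y_1,\dots,Y_L$ are therefore independent, with densities proportional to $e^{-U_k}$ on $\mathcal I_k$.

Put $A_i=\sum_{k=i}^La_k$. Under $q_{\mathcal B}$ we have $\sum_{k\le L} a_k\operatorname{Var}Y_k=\sum_{i\le L} A_i\operatorname{Var}X_i$. Projecting on the first $L$ coordinates and using (S.4) and (S.5), the last divergence is at least
$$\sum_{i\le L}\Big\{-h(X_i)+\frac{1-o(1)}2A_i\operatorname{Var}X_i+\frac12\log\frac{2\pi}{a_i}\Big\}-o(L).$$
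Comparison with a Gaussian gives $h(X)\le\frac A2\operatorname{Var}X+\frac12\log(2\pi/A)$ for every $A>0$. Since also $S(L,L)\le L\log L\le\Lambda$, we conclude that
$$G\ge(1-o(1))S(L,L)-o(L),$$
with deterministic error terms. Now (S.3) and $\epsilon\downarrow0$ prove the lower bound in Theorem 1(1).

For part 2, take $\epsilon=1/4$. Outside an event of probability $Ce^{-cL}$, at least $L/8$ indices $i\in[L/2,L)$ satisfy $J_i\le1/2$ and $\Gamma_{i+1}-\Gamma_i\le1$. Each has $a_{i+1}/a_i\ge c$, so $S(L,L)\ge cL$. Finally, $N^{-c}\le e^{-cL_0/\theta}$. ∎

### A.4 Upper Bound for the Beta Process

Now take $\Lambda=\log N$. Let $L$ count the $k\le K$ with $NJ_k\ge\Lambda^{20}$. Let $M$ be the smaller of $K$ and the first $k$ with $NJ_k<1/\Lambda$. Then $L/L_0\to1$ in probability, and both $M-L$ and $y_M^*-y_L^*$ are $O_P(\log\Lambda)$.

With probability tending to one, the indices up to $L$ are regular, $x_k^*\ge\Lambda^{-2}$ for $k\le M$, and $m_k=0$ for $k>M$. For the spacings, note that $T'$ is bounded on $[1,\infty)$, and that the finitely many spacings starting below $1$ do not depend on $N$. For the empty columns, note that the atoms below $1/(N\Lambda)$ have expected total count $O(1/\Lambda)$.

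Fix $\epsilon>0$. Let $\xi_k$ be i.i.d., bounded and centred, with variance one and $h(\xi_k)\ge\frac12\log(2\pi e)-\epsilon$. Put $\bar y_0=0$, $\bar y_k=\hat y_k$ for $k\le L$, and $\bar y_k=y_k^*$ for $L<k\le M$. With $A_i=\sum_{k=i}^Ma_k$, define $q$ by the independent variables
$$X_k=\begin{cases}\bar y_k-\bar y_{k-1}+A_k^{-1/2}\xi_k,&k\le L,\\ \bar y_k-\bar y_{k-1}+\Lambda^{-11}\xi_k,&L<k\le M,\\ \text{exponential with rate }\theta,&k>M.\end{cases}$$
Then $X_k>0$, and $Y_k\in\mathcal I_k$ for $k\le M$. We bound the terms of
$$\mathrm{KL}(q\|\Pi_{\mathbf Z})=\sum_k\{-h(X_k)-\log\theta+\theta\,\mathbb EX_k+\mathbb EU_k(Y_k)\}+\log p(\mathbf Z)+O(1).$$

For $k>M$, the first three terms cancel, and $\sum_{k>M}\mathbb EU_k(Y_k)\le C/\Lambda$.

The estimate $U_k''=(1+o(1))a_k$ on $\mathcal I_k$ extends to $L<k\le M$, because there $J_k$ and $m_k/N$ tend to zero uniformly. Moreover, $\sum_{k\le M}a_k\operatorname{Var}Y_k=L+o_P(1)$. Taylor's theorem gives
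$$\sum_{k\le M}\mathbb EU_k(Y_k)\le\sum_{k\le M}U_k(\bar y_k)+L/2+o_P(L).$$

For the evidence, bound the likelihood of each column $k>L$ by $\binom N{m_k}^{-1}$. Then integrate out those weights, drop the ordering of the first $L$ weights, and apply (S.5):
$$\log p(\mathbf Z)\le L\log\theta-\theta\hat y_L+\sum_{k\le L}\Big\{\frac12\log\frac{2\pi}{a_k}-U_k(\hat y_k)\Big\}-\sum_{L<k\le M}\log\binom N{m_k}+o(L).$$

Adding these estimates gives $G\le S(L,M)+\epsilon L+o_P(L)+\mathcal R$, where
$$\mathcal R=C(M-L)\log\Lambda+\theta(\bar y_M-\bar y_L)+\sum_{L<k\le M}\Big\{U_k(y_k^*)-\log\binom N{m_k}\Big\}.$$
Up to $o_P(1)$, the last sum is the negative log-probability of $M-L$ binomial counts with means at most $\Lambda^{20}$. Each count has conditional entropy $O(\log\Lambda)$, so $\mathcal R=O_P(\log^2\Lambda)$. If $K\le\frac\theta2\log N$, then $L=M=K$ and $\mathcal R=0$ with probability tending to one. In all cases $\mathcal R=o_P(L_0)$. With (S.3), this completes part 1.

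For part 3, take $Y_k=\hat y_k+a_k^{-1/2}\xi_k$ for $k<L$ and $Y_L=\hat y_L+A_L^{-1/2}\xi_L$. Keep $X_k$ unchanged for $k>L$. The same calculation replaces $S(L,M)$ by $\frac12\log(A_L/a_L)\le\frac12\log(M-L+1)=o_P(L_0)$. ∎

### A.5 Decomposition of the Divergence for the Stable-Beta Process

In A.5–A.8, $\sigma>0$. Define
$$\chi(x)=e^x-1-x\ge\tfrac13\min(x^2,|x|),$$
$$d(X;s)=\log\mathbb Ee^{s(X-\mathbb EX)}=\log\{1+\mathbb E\chi(s(X-\mathbb EX))\}\ge0.$$

If $I(\xi)\le1/50$, Pinsker's inequality shows that $\{\xi\le1/2\}$ and $\{\xi\ge1\}$ each have probability at least $1/4$. Then $\mathbb P(|\xi-\mathbb E\xi|\ge1/4)\ge1/4$. Consequently, for all $\xi\ge0$ with finite mean, $B,B'\ge0$ and $|s|,|s'|\le1$,
$$I(\xi)+B\,d(\xi;s)+B'd(\xi;s')\ge c\min(1,Bs^2+B's'^2).\tag{S.6}$$
Likewise $\varphi(t)\ge c\min(1,t)$. Exponential and uniform trial laws give $\varphi(t)\le C\log(1+t)$. Hence $cn\le\Psi\le Cn$. The function $\varphi$ is also concave, nondecreasing and continuous.

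Let $q$ be a product law with $\mathrm{KL}(q\|\Pi)<\infty$. Put $F(q)=\mathbb E_q\sum_kf(Y_k)$ and $W=T_0(Y_K)$. Since $\int\{(1-w)^{-b/2}-1\}\nu(dw)<\infty$, the exponential formula for Poisson processes and (S.2) give
$$F(q)\le C\{\mathrm{KL}(q\|\Pi)+1\}.\tag{S.7}$$
Similarly $\mathbb E_qW<\infty$, so all terms below are finite.

Substituting $\sum_ky_k=Ky_K-\sum_i(i-1)x_i$ in the prior density and using $I(\xi)=\mathbb E\xi-h(\xi)$, we obtain
$$\begin{aligned}\mathrm{KL}(q\|\Pi)={}&\sum_{i=2}^KI(\sigma(i-1)X_i)-h(\sigma X_1)+\mathbb E[W-K\log W]\\&+\log(K-1)!+(b-1)F(q)+O(1).\end{aligned}\tag{S.8}$$
The first sum reflects the classical independence of the ratios of ranked stable jumps (Pitman and Yor, 1997).

By independence, $\log\mathbb EW-\mathbb E\log W=\sum_id(X_i;\sigma)$. Therefore
$$\mathbb E[W-K\log W]\ge K-K\log K+K\sum_{i=1}^Kd(X_i;\sigma).$$
Translate $\sigma X_1$ so that its exponential has mean $K$. Its divergence from the law of the logarithm of a $\mathrm{Ga}(K,1)$ variable is
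$$-h(\sigma X_1)+Kd(X_1;\sigma)+K-K\log K+\log(K-1)!\ \ge0.$$
Combining the last three displays yields
$$\sum_{i=2}^K\{I(\sigma(i-1)X_i)+Kd(X_i;\sigma)\}\le\mathrm{KL}(q\|\Pi)+F(q)+C.\tag{S.9}$$
By (S.6), the $i$-th summand is at least $c\min(1,K/i^2)$. With (S.7), this gives $\mathrm{KL}(q\|\Pi)\ge c\sqrt K-C$, as claimed in Section 3.2.

For the likelihood, write $\bar y_k=\mathbb E_qY_k$. The function $f(y)-e^{-y}$ is convex, and $\mathbb Ee^{-Y_k}=\exp\{-\bar y_k+\sum_{i\le k}d(X_i;-1)\}$. Hence
$$\mathbb E_q\ell(Y)\ge\ell(\bar y)+\sum_iA_i\,d(X_i;-1),\qquad A_i:=\sum_{k=i}^K(N-m_k)e^{-\bar y_k}.\tag{S.10}$$

### A.6 Lower Bounds on the Evidence

Since $J_k\le\min(1,C\Gamma_k^{-1/\sigma})$, we have $\mathbb EJ_k\le Ck^{-1/\sigma}$. The entropies of the entries of $\mathbf Z$ thus sum to at most $CN$. This proves $-\log p(\mathbf Z)=O_P(N)$.

We also need a finer bound. Assume the conditions of Theorem 2, so that $N\le Cn^{1+1/\sigma}$, $K\le n^2$ and $K/n\to\infty$. Let $\ell_{\min}$ be the infimum of $\ell$ over nondecreasing sequences. We claim that for each $\delta>0$ and all large $N$, with probability at least $1-e^{-c_\delta n}$,
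$$\log p(\mathbf Z)\ge-\ell_{\min}-\delta n,\qquad\sum_{k>n}m_k\le nN/4.\tag{S.11}$$
The proof uses a two-part code, as in Barron and Cover (1991).

Take $j=\lceil\delta'n/\log n\rceil$, with $\delta'$ so small that $j\log(N+1)\le\delta n/4$. Define $u$ by $\nu(u,1)=n^{1-\sigma/2}$, so $u\asymp n^{1/2-1/\sigma}$. Then
$$\mathbb P(J_j>u)\le(en^{1-\sigma/2}/j)^j\le e^{-c_\delta n}.$$
Let $M_u$ be the total count from all atoms of weight at most $u$. For $\lambda=1/(1+Nu)$,
$$\log\mathbb Ee^{\lambda M_u}\le\int_0^u(e^{2\lambda Nw}-1)\nu(dw)\le Cu^{-\sigma}=o(n).$$
Thus, with the required probability, $\sum_{k>j}m_k\le2n(1+Nu)$. This is at most $Cn^{5/2}$ and at most $nN/4$.

Let $\hat w\in[0,1]^K$ maximise the likelihood over weights satisfying only $w_{j+1}\ge\dots\ge w_K$. Then $\hat w_k=m_k/N$ for $k\le j$. Beyond $j$, each level of $\hat w$ is the average of $m_k/N$ over its level set, since otherwise moving that level would increase the likelihood.

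Form $\tilde w$ by rounding the logits of these levels to multiples of $\eta=n^{-5/6}$, leaving the values $0$ and $1$ fixed. By the averaging property, the loss in log-likelihood is
$$N\sum_{k>j}\mathrm{kl}(\hat w_k,\tilde w_k)\le C\eta^2\sum_{k>j}m_k=O(n^{5/6}).$$
Finite logits are bounded in absolute value by $\log(NK)$. A monotone sequence is determined by how often it takes each value. Hence $\tilde w$ lies in a fixed set of size at most
$$(N+1)^j(K+1)^{C\eta^{-1}\log n}\le e^{\delta n/4+o(n)}.$$
The uniform mixture $\tilde p$ of the likelihoods in this set therefore satisfies $\log\tilde p(\mathbf Z)\ge-\ell_{\min}-\delta n/2$. Finally, $\mathbb P\{p(\mathbf Z)<e^{-t}\tilde p(\mathbf Z)\}\le e^{-t}$. Taking $t=\delta n/2$ proves (S.11).

### A.7 Lower Bounds for the Stable-Beta Process

On the event (S.11), equations (S.1) and (S.10) give
$$\mathrm{KL}(q\|\Pi)+\{\ell(\bar y)-\ell_{\min}\}+\sum_iA_i\,d(X_i;-1)\le\mathrm{KL}(q\|\Pi_{\mathbf Z})+\delta n.\tag{S.12}$$
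All three terms on the left are nonnegative. For $i\ge2$, set
$$\Xi_i=I(\sigma(i-1)X_i)+Kd(X_i;\sigma)+A_i\,d(X_i;-1)\ge0.$$

**The order.** Suppose $\mathrm{KL}(q\|\Pi_{\mathbf Z})\le\delta n$ with $\delta\le1$. By (S.7), (S.9) and (S.12), we have $\sum_i\Xi_i\le C\delta n+C$.

Under $\Pi$, the variable $T(Y_k)$ is $\mathrm{Ga}(k,1)$. Applying (S.2) to $T(Y_k)/2$ gives $\mathbb E_qT(Y_k)\le Cn$ for $k\le4n$. By Jensen's inequality, $e^{-\bar y_k}\ge cn^{-1/\sigma}$ for these $k$. At most $n/2$ indices $k>n$ have $m_k>N/2$, so $A_i\ge cNn^{1-1/\sigma}$ for $i\le2n$. Now (S.6) gives
$$\Xi_i\ge c\min\{1,\,K/n^2+Nn^{-1-1/\sigma}\}\ge c,\qquad n<i\le2n.$$
These constants do not depend on $\delta$, so a small $\delta$ yields a contradiction. This proves the lower bound in Theorem 2(1).

**The constant.** Assume $K\le N^{2\sigma-\epsilon}$. Put $g_k=(\theta/(\sigma k))^{1/\sigma}$, so that $J_k/g_k\to1$ almost surely. Then $R:=Ng_n\ge N^{c_\epsilon}$ for large $N$, and
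$$N\sum_{k\ge j}g_k\sim(\sigma j)^2(r_N/j)^{1+1/\sigma}\qquad(j\to\infty).\tag{S.13}$$
The $2r$-th central moment of a binomial variable with mean $x$ is at most $C_r(x+x^r)$. Hence, given the weights, the probability that $|m_k-NJ_k|>\zeta(NJ_k+R)$ for some $k$ is at most $C_r\zeta^{-2r}R^{-r-1}N\sum_kJ_k$. Taking $r$ large shows that, in probability,
$$\sup_k\frac{|m_k-NJ_k|}{NJ_k+R}\to0.\tag{S.14}$$
In particular, $\min_k(N-m_k)/N\to1-J_1$. By A.6, also in probability,
$$\frac{\log p(\mathbf Z)+\ell_{\min}}n\to0,\qquad\frac{n-\log p(\mathbf Z)}{n\min_k(N-m_k)}\to0.$$

It suffices to argue along a subsequence on which these limits hold almost surely and $r_N/n\to a\in[0,1]$. By dominated convergence,
$$\Psi/n\to\int_0^\infty\varphi(t(s))\,ds,\qquad t(s)=(a/s)^{1+1/\sigma}+(1-a)^2/s^2>0.$$
Fix a realisation. We need only consider product laws with $\mathrm{KL}(q\|\Pi_{\mathbf Z})=O(n)$. By (S.1),
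$$F(q)\le\mathbb E_q\ell(Y)/\min_k(N-m_k)=o(n).$$
Thus (S.9) and (S.12) give
$$\mathrm{KL}(q\|\Pi_{\mathbf Z})\ge\sum_i\Xi_i-o(n),\qquad\ell(\bar y)\le\ell_{\min}+O(n).\tag{S.15}$$

*Step 1: the data fix the means.* Put $w_k=e^{-\bar y_k}$ and $j=\lfloor sn\rfloor$ for a fixed $s>0$. We show that $w_j/g_j\to1$.

Suppose $w_j\le(1-2\zeta)g_j$ infinitely often. By (S.14), there is $\zeta'>0$ such that eventually $m_k\ge(1-\zeta)Ng_j$ for all $k\le(1+\zeta')j$. For these $k$, replace $w_k$ by $\max\{w_k,(1-\zeta)g_j\}$. The sequence remains monotone. As a function of $w$, the $k$-th term of $\ell$ has derivative $(Nw-m_k)/\{w(1-w)\}$. Hence no term increases, and each term with $j\le k\le(1+\zeta')j$ decreases by at least $\zeta^2Ng_j/2$. The total decrease is at least a constant times $nR$, contradicting (S.15).

If $w_j\ge(1+2\zeta)g_j$ infinitely often, replace $w_k$ by $\min\{w_k,(1+\zeta)g_j\}$ for $k\ge(1-\zeta')j$. This gives the same contradiction.

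By monotonicity, $w_k/g_k\to1$ uniformly for $k/n$ in compact subsets of $(0,\infty)$. There $m_k=o(N)$, so (S.13) yields
$$A_j\ge(1-o(1))(\sigma j)^2(r_N/j)^{1+1/\sigma}.$$

*Step 2: averaging over a block.* Fix $0<s<s'$, and put $j=\lfloor sn\rfloor$ and $j'=\lfloor s'n\rfloor$. Let $\bar X$ have as its quantile function the average of those of $X_i$, $j<i\le j'$. Its mean is $\mu=(\bar y_{j'}-\bar y_j)/(j'-j)$. By Step 1,
$$\sigma n\mu\to\frac{\log(s'/s)}{s'-s}\in[1/s',1/s].$$
The functional $-h$ is convex under averaging of quantile functions. This is the one-dimensional case of displacement convexity (McCann, 1997), a tool used in mean-field analysis by Lacker et al. (2022). The functionals $d(\cdot\,;\sigma)$ and $d(\cdot\,;-1)$ are convex in the same sense, by Hölder's inequality. With $\xi=\bar X/\mu$, we obtain
$$\frac1{j'-j}\sum_{j<i\le j'}\Xi_i\ge I(\xi)+Kd(\xi;\sigma\mu)+A_{j'}d(\xi;-\mu)+\{\sigma j\mu-1-\log(\sigma j'\mu)\}.$$
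The limit of the term in braces is at least $-2\log(s'/s)$. Also $K\sigma^2\mu^2+A_{j'}\mu^2\ge t(s')-o(1)$. The two $d$-terms therefore sum to at least $(t(s')-o(1))\,d(\xi;z)/z^2$ for some $z\in\{\sigma\mu,-\mu\}$, and $z\to0$.

*Step 3: passing to the limit.* Take a subsequence attaining the lower limit of the block average, which we may assume finite. Since $\mathbb E\xi=1$, we may also assume that $\xi$ converges in law to some $\xi_\infty$. The quantity
$$\mathbb E\chi(z(\xi-1))/z^2=(1+o(1))\,d(\xi;z)/z^2$$
is bounded. The lower bound on $\chi$ then gives $\mathbb E[|\xi-1|;|\xi-1|>H]=O(\max(1/H,|z|))$. Hence $\mathbb E\xi_\infty=1$.

Fatou's lemma gives $\liminf d(\xi;z)/z^2\ge\frac12\operatorname{Var}\xi_\infty$, and $I$ is lower semicontinuous. The lower limit of the block average is thus at least $\varphi(t(s'))-2\log(s'/s)$.

Sum over a partition of a compact subinterval of $(0,\infty)$ and discard the other $\Xi_i$. Refining the partition and then enlarging the interval, (S.15) gives
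$$G\ge(1-o_P(1))\Psi.\tag{S.16}$$

### A.8 Upper Bound for the Stable-Beta Process

We show that $\mathbb E[G\mid J]\le\Psi+o(n)$ almost surely, without the upper restriction on $K$. If $q$ depends only on the weights, averaging (S.1) over $\mathbf Z$ gives the standard bound (compare Zhang and Gao, 2020)
$$\mathbb E[G\mid J]\le\mathrm{KL}(q\|\Pi)+N\sum_k\mathbb E_q\,\mathrm{kl}(J_k,e^{-Y_k}).\tag{S.17}$$
Fix the infinite sequence of weights. Constants may now depend on it.

**The means.** Let $j$ be a perfect cube with $j\sim n/\log^2n$. Put $H_k=T_0(y_k^*)$ when $k\le j$ or $k$ is a cube, and interpolate linearly between the remaining consecutive cubes. Define
$$\bar y_k=T_0^{-1}(H_k),\qquad\bar x_k=\bar y_k-\bar y_{k-1},\qquad\mu_k=\sigma(k-1)\bar x_k,$$
with $\bar y_0=0$. We have $T_0(y_k^*)=\Gamma_k+O(1)$, and the interpolation block containing $k$ has length of order $k^{2/3}$. Chernoff bounds and the Borel–Cantelli lemma give, for $k>j$,
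$$|H_k-k|\le C\sqrt k\log k,\quad|\mu_k-1|\le Ck^{-1/3}\log k,\quad|\bar y_k-y_k^*|\le Ck^{-2/3}\log k.$$
Since $\sigma kx_k^*\sim\Gamma_k-\Gamma_{k-1}$, we also have $ck^{-2}\le\mu_k\le C\log k$ for $2\le k\le j$.

**The factors.** The infimum defining $\varphi$ may be restricted to log-concave laws of variance at most one. Indeed, $\mathrm{Exp}(1)$ does at least as well as any law of variance at least one. Normal laws conditioned to be positive and rescaled to mean one attain every variance in $(0,1)$. Each maximises entropy on $[0,\infty)$ for its mean and variance.

Log-concave laws satisfy $\mathbb E|\xi-\mathbb E\xi|^r\le(Cr)^r(\operatorname{Var}\xi)^{r/2}$ (Lovász and Vempala, 2007). Thus, for these laws and small $|s|$,
$$d(\xi;s)\le(1+C|s|)\,s^2\operatorname{Var}(\xi)/2.\tag{S.18}$$

Let $X_k=\bar x_k\xi_k$ with independent $\xi_k$. For $k\le j$, take $\xi_k$ uniform on $[1-\eta,1+\eta]$, where $\eta=1/(NK)$. For $k>j$, take a law as above with
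$$I(\xi_k)+\tfrac12t_k\operatorname{Var}\xi_k\le\varphi(t_k)+k^{-2},\qquad t_k=(r_N/k)^{1+1/\sigma}+K/k^2.$$
For $s\in\{\sigma,-1\}$, we have $\sum_{k\le j}d(X_k;s)=O(\eta^2)$ and $\sum_{k>j}d(X_k;s)=O(1/j)$. In particular, $\mathbb Ee^{-Y_k}\le2J_k$ for large $N$. Since also $Y_k\ge y_1^*/2$, it follows that $F(q)=O(1)$.

**The prior term.** We use (S.8) and $I(\mu\xi)=I(\xi)+\mu-1-\log\mu$, which holds when $\mathbb E\xi=1$. The indices $k\le j$, including $-h(\sigma X_1)$, contribute $O(j\log n)=o(n)$. The terms $\mu_k-1-\log\mu_k$ with $k>j$ sum to $O(K^{1/3}\log^2K)=o(n)$. With $\Delta=\sum_kd(X_k;\sigma)\to0$, Stirling's formula gives
$$\begin{aligned}\mathbb E[W-K\log W]+\log(K-1)!&=H_Ke^{\Delta}-K\log H_K+\log(K-1)!\\&\le(1+o(1))K\Delta+C\log^2K.\end{aligned}$$
By (S.18),
$$\mathrm{KL}(q\|\Pi)\le\sum_{j<k\le K}\Big\{I(\xi_k)+(1+o(1))\frac K{2k^2}\operatorname{Var}\xi_k\Big\}+o(n).$$

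**The likelihood term.** The function $y\mapsto\mathrm{kl}(J_k,e^{-y})$ and its derivative vanish at $y_k^*$. Its second derivative is $(1-J_k)f''(y)$. For $k\le j$ we have $|Y_k-y_k^*|\le\eta y_k^*$, so these indices contribute $O(N\eta^2)$ to (S.17).

For $k>j$, both $Y_k$ and $y_k^*$ exceed $y_j^*/2\to\infty$, so $f''(y)\le(1+o(1))e^{-y}$ between them. Put $e_k=y_k^*-\bar y_k$ and $\Delta_k=\sum_{i\le k}d(X_i;-1)$. Then
$$\begin{aligned}\mathbb E_q\,\mathrm{kl}(J_k,e^{-Y_k})&\le(1+o(1))J_k\,\mathbb E\chi(y_k^*-Y_k)\\&=(1+o(1))J_k\{\chi(e_k)+e^{e_k}(e^{\Delta_k}-1)\}\le(1+o(1))J_k(e_k^2+\Delta_k).\end{aligned}$$
The first part contributes
$$N\sum_{k>j}J_ke_k^2\le CNj^{-1/\sigma-1/3}\log^2j=o(n).$$
For the second, exchange the sums and use (S.13) and (S.18):
$$N\sum_{j<k\le K}J_k\Delta_k\le o(1)+\frac{1+o(1)}2\sum_{j<i\le K}(r_N/i)^{1+1/\sigma}\operatorname{Var}\xi_i.$$

**Conclusion.** The integrand defining $\Psi$ is nonincreasing, so $\sum_k\varphi(t_k)\le\Psi$. Hence $\mathbb E[G\mid J]\le\Psi+o(n)$, and Markov's inequality gives $G=O_P(n)$. When $K\le N^{2\sigma-\epsilon}$, (S.16) also applies, and
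$$\mathbb E\big[|G/\Psi-1|\,\big|\,J\big]=\mathbb E[G/\Psi-1\mid J]+2\,\mathbb E[(1-G/\Psi)_+\mid J]\to0$$
in probability. This completes the proof of Theorem 2. ∎

### A.9 Lower Bound for Latent Feature Models

Let $q$ belong to the family of Section 4. Marginalising $\boldsymbol\Phi$ can only decrease its divergence. The conditional law of $\boldsymbol v$ given $(\mathbf Z,\mathbf O)$ is $\Pi_{\mathbf Z}$. By the chain rule and (S.2), the divergence is at least
$$\mathrm{KL}\big(q(\mathbf Z)\,\|\,\mathbb P(\mathbf Z\mid\mathbf O)\big)+\mathbb E_qG(\mathbf Z)\ge-\log\mathbb E[e^{-G(\mathbf Z)}\mid\mathbf O].$$
Theorems 1(2) and 2(1) therefore give $\mathbb Ee^{-G_{\mathbf O}}\le\mathbb Ee^{-G}\le2e^{-cn}$. Markov's inequality proves Theorem 3, after decreasing $c$. ∎
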